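# Optimal Control for Decoder-Only Transformers: Sharp Limits on Stability under a Causal Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Kan et al. show that a continuous-time Transformer, trained to optimality with optimal transport regularization, has a Lipschitz constant independent of the context length $n$ once $\kappa=TL^2/\lambda<1$. Here $T$ is the time horizon, $L$ the norm of the readout and $\lambda$ the regularization strength. They apply this to decoder-only models, but their analysis allows arbitrary velocity fields, whereas a decoder's velocity is causal. We determine what survives in the non-parametric causal problem, for a fixed target, independent tokens, and a smooth convex loss of a linear readout of all positions. The optimum still has straight, non-crossing trajectories. However, its largest possible Lipschitz constant is $\rho^{n-1}$ up to a factor of two, where $\rho=(2+\kappa)/(2\sqrt{1+\kappa})>1$. Exponential growth occurs even for softmax cross-entropy with Gaussian tokens. For $\kappa\le1$ and fixed token dimension, the largest possible Jacobian norm at a typical input is $n^{\Theta(\kappa)}$. For $p\ge2$, a change in the law of one token has an effect in $W_p$ that is bounded uniformly over all such problems if and only if $p<2\rho/(\rho-1)$.

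## 1 Introduction

Optimal control offers a way to derive guarantees for Transformers from the training objective alone. The OT-Transformer of Kan et al. [1] uses a Transformer as the velocity field of an ODE and penalizes the kinetic energy of the hidden states. For a fixed target, their main theorem bounds the Lipschitz constant of the optimal flow by $(1-\kappa)^{-1}$ when $\kappa=TL^2/\lambda<1$. Their robustness and generalization bounds follow from this estimate.

These guarantees are claimed for both encoder-only and decoder-only models. The analysis optimizes over unrestricted velocities, citing the universal approximation theorem of [2]. That theorem concerns unmasked attention. In a decoder of any size, the velocity of a token cannot depend on later tokens.

We solve the control problem with this restriction. We assume independent tokens, since without such an assumption no bound holds even for two tokens.

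**Theorem (informal).** *Fix the target and let the tokens be independent. Over smooth convex losses and token laws, the largest Lipschitz constant of the optimal causal flow lies between $\rho^{n-1}$ and $2\rho^{n-1}$, where $\rho=(2+\kappa)/(2\sqrt{1+\kappa})$.*

At $\kappa=1/2$ and $n=1024$, the bound of [1] is $2$, while $\rho^{n-1}>10^9$. Weaker forms of stability need less regularization. The table shows how much is necessary and sufficient for a bound that is uniform in the loss, the token laws and $n$.

| Perturbation | Required $\lambda/(TL^2)$ | Result |
|---|---|---|
| Worst input, worst direction | at least of order $\sqrt n$ | Theorems 1, 2 |
| Typical input, worst infinitesimal direction (fixed token dimension) | at least of order $\log n$ | Theorem 3 |
| Law of one token, in $W_p$ with $p\ge2$ | greater than $\frac{p}{4\sqrt{p-1}}-\frac12$ | Theorem 4 |

Our contributions are the following.

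- We show that the stability theorem of [1] does not extend to causal velocities for any $\kappa>0$, even with the cross-entropy loss used there.
- We prove matching upper and lower bounds for the three thresholds in the table.
- We recover the fixed-target bound of [1] for decoders, with one factor $L$ in $\kappa$ replaced by the Frobenius norm of the readout.

## 2 Background

**Notation.** An embedded input is $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, and $x_{\le j}$, $x_{<j}$ are its prefixes. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Wasserstein distances use the Euclidean ground norm.

**OT-Transformers.** The non-parametric training problem of [1] is to minimize

$$
\mathcal E(f)=\mathbb E\Big[G(X(T))+\frac\lambda2\int_0^T|f(X(t),t)|^2dt\Big],\qquad \dot X=f(X,t),\quad X(0)=x\sim\mu. \tag{1}
$$

As in the robustness results of [1], the target is held fixed, and we omit it from $G$. It can be taken deterministic in all our examples, so it does not matter whether the velocity may depend on it.

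For unrestricted $f$ and convex $G$, the optimal terminal map is the proximal map of $(T/\lambda)G$. This map is $1$-Lipschitz [3]. All the instability below is therefore caused by the mask.

## 3 Causal OT-Transformers

**Model Formulation.** A velocity is *admissible* if it is continuous, Lipschitz in space uniformly in time, and *causal*. Causal means that its $j$th block depends only on $t$ and the first $j$ tokens. Masked attention and token-wise layers are causal, and so are their compositions. We minimize (1) over admissible velocities.

**Assumptions.** A *problem* consists of a law $\mu$ and a loss $G$ with the following properties.

1. The law is a product $\mu=\mu_1\otimes\dots\otimes\mu_n$ with finite second moments.
2. The loss is $G(z)=\ell(\psi z)$, where $\|\psi\|\le L$ and $\ell$ is $C^2$ with $0\preceq\nabla^2\ell\preceq I$.

Such losses satisfy the convexity and smoothness hypotheses of [1] with the same constant $L^2$. They include least squares and softmax cross-entropy. As in [1], the readout $\psi$ acts on the whole terminal state.

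A problem is *regular* if its tokens are i.i.d. with a smooth, everywhere positive density. We use the constants

$$
\tau=\frac T\lambda,\qquad \kappa=\tau L^2,\qquad m=1+\frac\kappa2,\qquad k=\frac{\kappa}{2+\kappa},\qquad \rho=\frac1{\sqrt{1-k^2}}=\frac{2+\kappa}{2\sqrt{1+\kappa}}.
$$

They satisfy $m(1-k)=1$ and $m(1+k)=1+\kappa$.

## 4 Theoretical Analysis

Proofs are given in Appendices B and C.

**Well-posedness.** The qualitative properties found in [1] survive the mask. Let $Z_f$ denote the terminal map of a velocity $f$.

**Proposition 1.** *Every problem has an admissible minimizer $f^*$ whose trajectories are straight, have constant speed and never meet. Its terminal map $Z$ is a causal $C^1$ diffeomorphism, and every admissible $f$ satisfies*

$$
\mathcal E(f)-\mathcal E(f^*)\ge\frac1{2\tau}\,\mathbb E|Z_f(x)-Z(x)|^2. \tag{2}
$$

Throughout, $Z$ is the map constructed by dynamic programming in Appendix B.1. For a regular problem, (2) shows that it is the only optimal terminal map. Our lower bounds thus do not depend on a choice of extension away from the data.

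The model output is $\psi Z(x)$ or its softmax, so upper bounds for $Z$ pass to the output with a factor $L$. The examples for Theorems 1, 3 and 4 have $\psi=LI$, so their lower bounds pass to the linear output with the same factor.

**Stable Forward Propagation.** Our main result gives the worst-case constant within a factor of two.

**Theorem 1.** *For every $\kappa>0$, every problem satisfies $\operatorname{Lip}(Z)\le2\rho^{n-1}$. The supremum of $\operatorname{Lip}(Z)$ over regular problems with $d=1$ is at least $\rho^{n-1}$.*

Since $\log\rho\sim\kappa^2/8$ as $\kappa\to0$, the worst case stays bounded as $n\to\infty$ exactly when $\kappa=O(n^{-1/2})$.

The mechanism is as follows. Token $j$ compensates for a perturbation of the earlier tokens, using the curvature of the loss that it expects given $x_{\le j}$. The next token can change that expectation, but the earlier moves cannot be revised. Each compensation then becomes part of the perturbation seen by later tokens.

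The same growth occurs for the standard classification loss.

**Theorem 2.** *Let $\kappa\le1$ and $n\kappa^2\ge1200$. There is a softmax cross-entropy problem with $d=2$, at most $2n$ classes and i.i.d. centered Gaussian tokens such that*

$$
\operatorname{Lip}\big(\operatorname{softmax}(\psi Z)\big)\ge\frac L{30}\,2^{\,n\kappa^2/1200}.
$$

Both lower bounds are inherited by models that approach the optimum. If $\mathcal E(f_i)\to\mathcal E(f^*)$ in a regular problem, then (2) gives almost everywhere convergence along subsequences. Hence $\liminf\operatorname{Lip}(Z_{f_i})\ge\operatorname{Lip}(Z)$, and likewise for the outputs.

A stronger hypothesis restores the bound of [1].

**Proposition 2.** *If $\lambda>TL\|\psi\|_F$, then $\operatorname{Lip}(Z)\le(1-TL\|\psi\|_F/\lambda)^{-1}$.*

In Theorem 2 we have $TL\|\psi\|_F/\lambda\le\kappa\sqrt{2n}$. So there is no uniform bound when this ratio is allowed to grow, however slowly.

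**Robustness at Typical Inputs.** The unstable inputs above are rare. At typical inputs the growth is at most polynomial, and polynomial growth does occur.

**Theorem 3.** *There is an absolute constant $C$ such that every problem satisfies*

$$
\mathbb E\|DZ(x)\|\le2(nd)^{C\kappa}.
$$

*Conversely, for every $\kappa\le1$, $n\ge1$ and $\delta>0$, there is a regular problem with $d=1$ such that*

$$
\mathbb P\big(\|DZ(x)\|\ge\tfrac14n^{\kappa/90}\big)\ge1-\delta.
$$

In this example, an adversary who sees the whole sequence can find a strongly amplified direction at nearly every input.

**Distributional Robustness.** Applied to Dirac masses, Theorem 1 rules out a bound uniform in $n$ for arbitrary distribution shifts, in every $W_p$. The $\ell_p$ ground norm used in [1] changes the constants only polynomially in $n$, so the same holds there. For shifts in the laws of individual tokens, there is an exact critical exponent. Put

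$$
p^*=\frac{2\rho}{\rho-1},\qquad k_p=\frac{2\sqrt{p-1}}p.
$$

For $p\ge2$ we have $\sqrt{1-k_p^2}=1-2/p$, and therefore

$$
p<p^*\iff k<k_p\iff\frac{\lambda}{TL^2}>\frac p{4\sqrt{p-1}}-\frac12.
$$

**Theorem 4.** *Let $\kappa>0$. If $2\le p<p^*$, then every problem and every product law $\nu$ satisfy*

$$
W_p(Z_\sharp\mu,Z_\sharp\nu)\le\Big(1-\frac k{k_p}\Big)^{-1/p}\sum_{j=1}^nW_p(\mu_j,\nu_j).
$$

*If $p\ge p^*$, then $W_p(Z_\sharp\mu,Z_\sharp\nu)/W_p(\mu,\nu)$ is unbounded over regular problems with $d=1$ and arbitrary $n$, even when $\nu$ is obtained from $\mu$ by translating the first token.*

## 5 Discussion and Summary

Convexity of the loss makes the unmasked optimum nonexpansive. Under a mask, it still gives well-posedness and mean-square stability under a change of one token. Uniform stability against adversarial perturbations requires regularization that grows with the context length.

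Independence cannot simply be dropped from the upper bounds. Take $n=2$, $d=1$, the least-squares loss $G(z)=L^2(z_1+z_2)^2/4$, and $x_2=-Rx_1$ with $x_1$ Gaussian and $R>1$. On the data, the unmasked optimum agrees with the causal map

$$
x\mapsto x+\frac{\kappa(R-1)}{2(1+\kappa)}\,x_1(1,1).
$$

This map is reached by an admissible straight-line flow, so it is optimal. Every optimal causal map has the same first component, whose slope is unbounded in $R$.

Our results are worst-case statements about the non-parametric optimum, and they do not assert that trained language models are unstable. They need a readout that couples positions. If the fixed-target loss is a sum of single-token terms, the proximal map is already causal. Theorem 2 uses a standard loss, while the examples for the other theorems use convex losses built for the purpose. We have not determined the best constant in the exponent of Theorem 3.

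## A Related Work

**Stability of Transformers.** The closest work is [1]. Later control formulations [4, 5] prove robustness of the optimal value and generalization bounds for parametrized Transformer dynamics. Lipschitz bounds for attention layers with given weights, including masked layers, appear in [6]. Approximation and generalization for causal Transformers are studied in [7]. We know of no earlier analysis of how the mask affects the stability of the minimizer of (1).

**Multistage Optimization.** The causal problem reduces to a strongly convex multistage stochastic program. Its dynamic programming and martingale optimality conditions are classical [8]. Mean-square perturbation bounds for linear-quadratic programs are proved in [9], and the sensitivity of optimal values is studied in [10]. Our theorems concern pathwise bounds and higher moments for the optimal policy.

**Methods.** We treat the linearized optimality condition as an elliptic equation. The absorption argument in Theorem 3 is that of Meyers [11], and $p^*$ is an analogue of Astala's exponent [12]. The upper bound in Theorem 4 uses Burkholder's method of special functions [13]. The order $\sqrt p$ of its threshold is that of Stein's martingale inequality [15]. The stopped example in Appendix B.2 follows the idea of staircase laminates [14].

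Theorem 3 uses the non-commutative Stein inequality [16, 17]. Its lower bound iterates the classical fact that triangular truncation enlarges the norm of the Hilbert matrix logarithmically [19]. Junge and Xu [18] use the same fact to show that the constant in that inequality has order $p$.

## B Proofs of Theorems

Let $\mathbb E_j$ denote integration over $x_{j+1},\dots,x_n$ with respect to their laws. A random vector or matrix is *adapted* if its $j$th block row depends only on $x_{\le j}$. The projection $\Pi$ applies $\mathbb E_j$ to the $j$th block row, for each $j$.

### B.1 Well-posedness

Put $U(z)=\frac12|z|^2+\tau G(z)$. Then

$$
I\preceq\nabla^2U\preceq(1+\kappa)I,\qquad\text{equivalently}\qquad\|I-m^{-1}\nabla^2U\|\le k. \tag{3}
$$

Conversely, every $C^2$ function satisfying (3) comes from an allowed loss: take $\psi=LI$ and $\ell(Lz)=\tau^{-1}(U(z)-\frac12|z|^2)$.

Set $U_n=U$. Suppose that $U_j$ is a $C^2$ function on $\mathbb R^{jd}$ satisfying (3). Let $\phi_j(a,b)$ minimize $U_j(a,c)-\langle b,c\rangle$ over $c\in\mathbb R^d$, and define

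$$
U_{j-1}(a)=\mathbb E\min_c\{U_j(a,c)-\langle x_j,c\rangle\}.
$$

By the implicit function theorem, $\phi_j$ is $C^1$ with bounded derivative. Differentiating under the expectation gives

$$
\nabla U_{j-1}(a)=\mathbb E\,\nabla_{<j}U_j\big(a,\phi_j(a,x_j)\big),\qquad
\nabla^2U_{j-1}(a)=\mathbb E\,\mathcal S\big(\nabla^2U_j(a,\phi_j(a,x_j))\big). \tag{4}
$$

Here $\mathcal S$ is the Schur complement, characterized by $u^\top\mathcal S(A)u=\min_c(u,c)^\top A(u,c)$. This characterization shows that $U_{j-1}$ again satisfies (3). It is $C^2$ by dominated convergence.

Define $z=Z(x)$ recursively by $z_j=\phi_j(z_{<j},x_j)$, that is,

$$
\nabla_jU_j(z_{\le j})=x_j,\qquad j=1,\dots,n. \tag{5}
$$

Equation (5) is a formula for $Z^{-1}$, so $Z$ is a causal $C^1$ diffeomorphism. The $j$th block row of $D(Z^{-1})$ is the last block row of $\nabla^2U_j$, padded with zeros. Thus $J=DZ$ is bounded and block lower triangular. Its diagonal blocks are symmetric with spectrum in $[(1+\kappa)^{-1},1]$.

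Iterating (4) gives $\mathbb E_j\nabla_{\le j}U(z)=\nabla U_j(z_{\le j})$. Hence

$$
\Pi\,\nabla U(Z(x))=x\qquad\text{for every }x. \tag{6}
$$

Write $A=\nabla^2U(Z(x))$. Differentiating the $j$th block of (6) with respect to $x_i$ yields

$$
\mathbb E_j(AJ)_{ji}=\delta_{ij}I_d\qquad(i\le j). \tag{7}
$$

*Proof of Proposition 1.* Let $f$ be admissible and $z'=Z_f(x)$. The first $j$ tokens solve a closed ODE, so $z'$ is adapted. It is square integrable because $Z_f$ is Lipschitz. Cauchy–Schwarz in time gives

$$
\tau\mathcal E(f)\ge\mathbb E\big[U(z')-\langle x,z'\rangle+\tfrac12|x|^2\big],
$$

with equality for straight trajectories of constant speed. By strong convexity, the right side exceeds its value at $z=Z(x)$ by at least

$$
\mathbb E\langle\nabla U(z)-x,z'-z\rangle+\tfrac12\mathbb E|z'-z|^2.
$$

The first term vanishes by (6), since $z'-z$ is adapted.

It remains to realize $Z$ by straight lines. Let $Z^t=(1-t/T)\,\mathrm{id}+(t/T)Z$. Its $j$th block is strongly monotone in $x_j$, uniformly in $t$. So $Z^t$ is a bijection, and its inverse is causal with a uniformly bounded derivative. The field $f^*(\cdot,t)=T^{-1}(Z-\mathrm{id})\circ(Z^t)^{-1}$ is admissible and has flow $Z^t$. ∎

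### B.2 Stable Forward Propagation

*Proof of Theorem 1, upper bound.* Given inputs $x,x'$, put $z=Z(x)$, $z'=Z(x')$, $v=x'-x$, $w=z'-z$ and $r_j=|w_{\le j}|$. Define

$$
\zeta^j=w_{\le j}-m^{-1}\big(\nabla U_j(z'_{\le j})-\nabla U_j(z_{\le j})\big).
$$

By (3) and (5),

$$
|\zeta^j|\le kr_j,\qquad \zeta^j_j=w_j-(1-k)v_j. \tag{8}
$$

Therefore $r_j^2-r_{j-1}^2\le(kr_j+(1-k)|v_j|)^2$, with $r_0=0$. Set $t_j=|v_j|/(1+k)$. Solving the quadratic inequality gives

$$
r_j\le kt_j+\sqrt{\rho^2r_{j-1}^2+t_j^2}.
$$

By induction and the triangle inequality in $\mathbb R^2$,

$$
r_n\le k\sum_j\rho^{n-j}t_j+\Big(\sum_j\rho^{2(n-j)}t_j^2\Big)^{1/2}.
$$

The second term is at most $\rho^{n-1}|v|$. So is the first, by Cauchy–Schwarz and $\sum_{i\ge0}\rho^{-2i}=k^{-2}$. ∎

**A Stopped Example.** The following family proves the lower bounds in both Theorem 1 and Theorem 4. Choose $0<\theta\le\sigma<h<k$ and set

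$$
\beta=\sqrt{\frac{\sigma^2-\theta^2}{\sigma^2(1-\theta^2)}}<1,\qquad\gamma=\frac h\sigma>1,\qquad q=\frac{\gamma-1}{\gamma-\beta}\in(0,1).
$$

Then $q\beta+(1-q)\gamma=1$. Let the tokens be i.i.d. in $\{0,1\}$ with $\mathbb P(x_j=1)=q$. Let $N$ be the largest $j\in\{1,\dots,n\}$ such that $x_i=1$ for all $2\le i\le j$.

Put $R_j=(1-\theta^2)^{-(j-1)/2}$, $u_1=1$ and $u_j=\theta R_j$ for $j\ge2$, so that $|u_{\le j}|=R_j$. The vector with entries $w_j=u_j\mathbf 1_{\{N\ge j\}}$ is adapted, and $|w|=R_N$.

Define $b^1=\sigma e_1$ and $b^j=\beta b^{j-1}+u_je_j$. Since $\beta^2\sigma^2(1-\theta^2)+\theta^2=\sigma^2$, induction gives $|b^j|=\sigma R_j$. Let

$$
\zeta=\gamma b^N\ \text{ if }N<n,\qquad\zeta=b^n\ \text{ if }N=n.
$$

Then $|\zeta|\le h|w|$.

On $\{N\ge j\}$, the first $j$ coordinates of $\mathbb E_j\zeta$ agree with those of $b^j$. This is clear for $j=n$. For $j<n$, conditioning on $x_{j+1}$ and using backward induction gives $q\beta b^j+(1-q)\gamma b^j=b^j$. On $\{N<j\}$ we have $\zeta_j=w_j=0$. Consequently

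$$
\Pi(w-\zeta)=(1-\sigma)e_1.
$$

For each $x$, choose a symmetric orthogonal matrix taking $w/|w|$ to $\zeta/|\zeta|$; a reflection or the identity will do. Multiply it by $|\zeta|/|w|$ to obtain a symmetric $M(x)$ with $Mw=\zeta$ and $\|M\|\le h<k$. Lemma 1 in Appendix C now gives a loss for which, on the support,

$$
|Je_1|=\frac{1-k}{1-\sigma}(1-\theta^2)^{-(N-1)/2},\qquad\mathbb P(N\ge j)=q^{j-1}. \tag{9}
$$

*Proof of Theorem 1, lower bound.* Evaluate (9) at $x=(1,\dots,1)$ with $\theta=\sigma$, and let $\sigma\uparrow k$. The value tends to $\rho^{n-1}$. By Lemma 2 in Appendix C, the token law can be made regular with an arbitrarily small change in this Jacobian. ∎

*Proof of Proposition 2.* Write $\psi=(\psi_1,\dots,\psi_n)$ in column blocks and set $H_j=\nabla^2U_j-I$. Taking $c=0$ in the characterization of $\mathcal S$, backward induction in (4) gives $0\preceq H_j\preceq\tau\psi_{\le j}^\top\psi_{\le j}$. Cauchy–Schwarz for the form $H_j$ then gives

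$$
|(H_jw_{\le j})_j|\le\tau L\|\psi_j\|\,|w|.
$$

Squaring and summing over $j$ shows that $\|D(Z^{-1})-I\|\le\tau L\|\psi\|_F$. The bound on $\|DZ\|$ follows by a Neumann series. ∎

### B.3 Cross-Entropy

*Proof of Theorem 2.* Let $b=\lceil(34/\kappa)^2\rceil$, so that $b<1200/\kappa^2\le n$. Divide the positions into consecutive intervals $I_1,\dots,I_H$ of length $b$, the last possibly shorter. Then $H\ge2$ and $H\ge n/b$. Let $l(j)$ be the index of the interval containing $j$. Put $u_0=0$ and $u_l=\mathbf 1_{I_l}/\sqrt b\in\mathbb R^n$ for $1\le l<H$.

Write $z_j=(\alpha_j,\beta_j)$ and set $\beta_{n+1}=0$. There is one class for each position $j$ and one for each interval $I_l$. Their logits are, respectively,

$$
\frac L2\alpha_j+\varepsilon(\beta_j-\beta_{j+1})
\qquad\text{and}\qquad
\frac L2\langle u_{l-1},\alpha\rangle+\varepsilon\sum_{i\in I_l}(\beta_i-\beta_{i+1}).
$$

At $\varepsilon=0$ this readout has norm $L/\sqrt2$, so $\|\psi\|\le L$ for small $\varepsilon$. The target may be any class.

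First let every token have law $\delta_0$. Then $U_j(a)=\min_cU(a,c)$, where $c$ ranges over all later blocks, and $\nabla^2U_j(a)$ is the corresponding Schur complement at the minimizer. The minimizer satisfies $|c|\le\tau\sup|\nabla G|\le\sqrt2\,\tau L$.

Consider the terminal state $z$ with $\alpha=0$ and all $\beta_i=\varepsilon^{-2}$. At the minimizing point $(z_{\le j},c)$, the logits of position $j$ and of interval $I_{l(j)}$ both equal $\varepsilon^{-1}+O(\varepsilon)$. All other logits stay bounded. As $\varepsilon\to0$, the softmax therefore tends to $(\frac12,\frac12)$ on these two classes. With $h=\kappa/16$, it follows that

$$
\nabla^2U(z_{\le j},c)\longrightarrow I+h\,(e_j-u_{l(j)-1})(e_j-u_{l(j)-1})^\top,
$$

where the rank-one term acts on the $\alpha$ coordinates. This term involves only the first $j$ tokens, so $\nabla^2U_j(z_{\le j})$ has the same limit on $\mathbb R^{2j}$.

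By (5), $D(Z^{-1})(z)$ converges to an invertible triangular matrix. Perturb the input $x=Z^{-1}(z)$ in the unit direction $u_1$ of the $\alpha$ coordinates. The limiting response $w$ lies in the $\alpha$ coordinates and solves

$$
(1+h)w_j-h\langle u_{l(j)-1},w\rangle=(u_1)_j.
$$

Hence $\langle u_1,w\rangle=1/(1+h)$, and $w_j=\frac h{1+h}\langle u_l,w\rangle$ for $j\in I_{l+1}$ and $l\ge1$. Since $\sqrt b\,h/(1+h)\ge2$, we obtain $\langle u_{H-1},w\rangle\ge2^{H-2}/(1+h)$.

At $z$ itself, the two active classes are those of position $n$ and interval $I_H$. The limiting derivative of the prediction therefore has norm

$$
\frac{\sqrt2}4\cdot\frac L2\,\big|w_n-\langle u_{H-1},w\rangle\big|\ge\frac{\sqrt2\,L\,2^H}{32(1+h)^2}>\frac L{30}\,2^{n\kappa^2/1200}.
$$

Fix $\varepsilon$ small enough to preserve the strict inequality. By Lemma 2, it is also preserved when $\delta_0$ is replaced by a centered Gaussian of small variance. ∎

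### B.4 Typical Inputs

For a bounded random square matrix $Y$, write $\|Y\|_p=(\mathbb E\operatorname{tr}(Y^\top Y)^{p/2})^{1/p}$. We use the non-commutative Stein inequality [16], with the constant obtained in [17]; see [18, Theorems 3 and 6]. It states that there is an absolute constant $C$ such that, for every filtration, all bounded random matrices $a_j$ and all $2\le p<\infty$,

$$
\Big\|\Big(\sum_j(\mathbb E_ja_j)^\top(\mathbb E_ja_j)\Big)^{1/2}\Big\|_p\le Cp\,\Big\|\Big(\sum_ja_j^\top a_j\Big)^{1/2}\Big\|_p.
$$

Let $a_j$ be the $j$th block row of $Y$, padded with zeros. This gives $\|\Pi Y\|_p\le Cp\|Y\|_p$.

*Proof of Theorem 3, upper bound.* Attach an independent uniform sign $\epsilon_j$ to token $j$, and enlarge the filtration accordingly. Put $\Sigma=\operatorname{diag}(\epsilon_jI_d)$ and $Y=J\Sigma$. The matrix $Y$ is adapted because $J$ is adapted and block lower triangular.

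The $(j,i)$ block of $\Pi(AY)$ is $\delta_{ij}\epsilon_iI_d$ for $i\le j$, by (7). For $i>j$ it vanishes on averaging over $\epsilon_i$. Thus $\Pi(AY)=\Sigma$, which we rewrite as

$$
Y=m^{-1}\Sigma+\Pi\big((I-m^{-1}A)Y\big).
$$

By (3),

$$
\|Y\|_p\le m^{-1}(nd)^{1/p}+Cpk\,\|Y\|_p.
$$

If $C\kappa\le1/2$, take $p=1/(C\kappa)$. Then $Cpk\le1/2$, so $\|Y\|_p\le2(nd)^{C\kappa}$. Otherwise take $p=2$, where $\Pi$ is an orthogonal projection. Then

$$
\|Y\|_2\le\frac{\sqrt{nd}}{m(1-k)}=\sqrt{nd}\le(nd)^{C\kappa}.
$$

In both cases $\mathbb E\|J\|\le\|Y\|_p$. ∎

*Proof of Theorem 3, lower bound.* Let the tokens be i.i.d. uniform signs. Put $a=k/3$, $b=\lceil e^{1+6\pi/k}\rceil$ and $u=\mathbf 1/\sqrt b\in\mathbb R^b$.

Let $K$ be the $b\times b$ matrix with zero diagonal and $K_{ij}=1/(\pi(i-j))$ for $i\ne j$. It is a section of a Toeplitz operator whose symbol has modulus $|1-t/\pi|$ on $(0,2\pi)$, so $\|K\|\le1$. Its lower triangular part $K_\triangle$ satisfies

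$$
g:=a|K_\triangle^\top u|\ge a\,u^\top K_\triangle u=\frac a{\pi b}\sum_{t=1}^{b-1}\frac{b-t}t\ge\frac{a(\log b-1)}\pi\ge2. \tag{10}
$$

*The construction.* Let $H$ be the largest nonnegative integer with $3b^H\le n$, or $0$ if there is none. Take consecutive intervals of positions $I_0,\dots,I_H$ with $|I_0|=b^H$ and $|I_l|=b^{H-l+1}$ for $l\ge1$. Their total length is at most $n$.

Let $S_0$ be the identity on $\mathbb R^{I_0}$. For $1\le l\le H$, let $D_l=\operatorname{diag}(x_j)_{j\in I_l}$ and define

$$
S_l=I\otimes u^\top,\qquad B_l=a(I\otimes K)D_lS_{l-1},\qquad C_l=a(I\otimes K_\triangle)D_lS_{l-1},
$$

where $I$ has size $b^{H-l}$. The matrices $B_l$ and $C_l$ map $\mathbb R^{I_{l-1}}$ to $\mathbb R^{I_l}$ and depend only on the tokens in $I_l$.

Later signs have mean zero, so row $j$ of $C_l$ is $\mathbb E_j$ of row $j$ of $B_l$. Therefore

$$
Q_l:=\mathbb E\,B_l^\top C_l=\mathbb E\,C_l^\top C_l,\qquad0\preceq Q_l\preceq\mathbb E\,B_l^\top B_l\preceq a^2I.
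$$

Let $M(x)$ be the symmetric matrix whose only nonzero blocks are

$$
M_{l,l-1}=B_l,\qquad M_{l-1,l}=B_l^\top,\qquad M_{l-1,l-1}=-Q_l\qquad(1\le l\le H).
$$

Then $\|M\|\le2a+a^2<k$. We use the loss given by Lemma 1.

*The Jacobian.* Fix $i\in I_0$. Define an adapted vector by $w^{(0)}=e_i$ on $I_0$, by $w^{(l)}=C_lw^{(l-1)}$ on $I_l$, and by zero elsewhere. On $I_l$, the vector $Mw$ equals

$$
B_lw^{(l-1)}+(B_{l+1}^\top C_{l+1}-Q_{l+1})w^{(l)}.
$$

The first term is absent for $l=0$ and the second for $l=H$. The second term vanishes on averaging over the tokens in $I_{l+1}$, and $\Pi$ turns the first into $w^{(l)}$. Thus $\Pi(w-Mw)=e_i$, and Lemma 1 gives $Je_i=w/m$. The block of $J$ from $I_0$ to $I_H$ is therefore $m^{-1}C_H\cdots C_1$.

Put $F_l=a(I\otimes u^\top K_\triangle)D_l$. Then $S_lC_l=F_lS_{l-1}$ and $F_lF_l^\top=g^2I$. Since $\|S_H\|=1$, (10) shows that every sign sequence satisfies

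$$
\|J\|\ge m^{-1}\|F_H\cdots F_1\|=m^{-1}g^H\ge m^{-1}2^H.
$$

*The exponent.* For $\kappa\le1$ we have $m\le3/2$ and $\kappa/3\le k\le1/3$, and so $18\pi\le\log b\le20/k$. Hence $s=\log2/\log b$ satisfies $s\ge\kappa/90$ and $3^{-s}>0.9$. Since $n<3b^{H+1}$,

$$
\|J\|>\frac13\Big(\frac n3\Big)^s>\frac14n^{\kappa/90}.
$$

Finally, let $\xi$ be an independent standard Gaussian vector. By Lemma 2, $DZ^\eta(x+\eta\xi)\to DZ(x)$ almost surely as $\eta\to0$. For small $\eta$, the smoothed problem is regular and satisfies the bound with probability at least $1-\delta$. ∎

### B.5 Distributional Robustness

*Proof of Theorem 4, upper bound.* Fix a prefix $x_{<i}$ and two values $x_i\ne x_i'$. Complete both inputs with the same suffix, drawn from $\mu_{i+1}\otimes\dots\otimes\mu_n$. We use the notation of (8) and put $s_j=|\zeta^j|$. All these variables are bounded, by Theorem 1.

Strong convexity in (5) gives $0<r_i\le|x_i-x_i'|$. For $j>i$, (4) and (8) give

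$$
\mathbb E_{j-1}\zeta^j_{<j}=\zeta^{j-1},\qquad r_j^2=r_{j-1}^2+|w_j|^2,\qquad s_j^2=|\zeta^j_{<j}|^2+|w_j|^2. \tag{11}
$$

Let $\Phi(r,s)=r^{p-1}(k_pr-s)$. Along the curve $r=\sqrt{\bar r^2+t}$, $s=\sqrt{\bar s^2+t}$, with $t>0$,

$$
\frac{d\Phi}{dt}=\frac{r^{p-2}}2\Big(2\sqrt{p-1}-(p-1)\frac sr-\frac rs\Big)\le0
$$

by the arithmetic–geometric mean inequality. Hence $\Phi(r_j,s_j)\le\Phi(r_{j-1},|\zeta^j_{<j}|)$.

Jensen's inequality and (11) give $\mathbb E_{j-1}|\zeta^j_{<j}|\ge s_{j-1}$. Since $\Phi$ is affine and decreasing in $s$, the sequence $\Phi(r_j,s_j)$, $j\ge i$, is a supermartingale. Using $s_n\le kr_n$, we get

$$
(k_p-k)\,\mathbb E\,r_n^p\le\mathbb E\,\Phi(r_n,s_n)\le\Phi(r_i,s_i)\le k_p|x_i-x_i'|^p. \tag{12}
$$

Now let $\nu^i=\nu_1\otimes\dots\otimes\nu_i\otimes\mu_{i+1}\otimes\dots\otimes\mu_n$. Couple $\nu^{i-1}$ and $\nu^i$ optimally in token $i$ and identically in the other tokens. By (12),

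$$
W_p(Z_\sharp\nu^{i-1},Z_\sharp\nu^i)\le(1-k/k_p)^{-1/p}\,W_p(\mu_i,\nu_i).
$$

Summing over $i$ proves the bound. ∎

*Proof of Theorem 4, lower bound.* A translation by $te_1$ has size $t$ in every $W_p$, and $W_p$ increases with $p$. So it suffices to treat $p=p^*$.

In the stopped example take $\sigma=(p-1)^{-1/2}<1$. Then $k=k_p=2\sigma/(1+\sigma^2)>\sigma$. For $h\in(\sigma,k)$, expansion as $\theta\to0$ gives

$$
1-q=\frac{1-\beta}{\gamma-\beta}=\frac{\theta^2}2P_h+O(\theta^4),\qquad P_h=\frac{1-\sigma^2}{\sigma(h-\sigma)}.
$$

As $h\uparrow k$, $P_h$ decreases to $1+\sigma^{-2}=p$. By (9),

$$
\mathbb E|Je_1|^p\ge(1-k)^p(1-q)\sum_{j=0}^{n-2}\big[q(1-\theta^2)^{-p/2}\big]^j.
$$

Let $n\to\infty$ and then $\theta\to0$. The right side tends to $(1-k)^pP_h/(P_h-p)$, which is unbounded as $h\uparrow k$. Thus $\mathbb E|Je_1|^p$ can be made arbitrarily large.

Fix such an example, and let $\nu$ be the translate of $\mu$ by $te_1$. The measure $Z_\sharp\mu$ has finitely many atoms. For small $t$, the atom nearest to $Z(x+te_1)$ is $Z(x)$, for every $x$ in the support. The natural coupling is then optimal, so

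$$
\frac{W_p(Z_\sharp\mu,Z_\sharp\nu)}{W_p(\mu,\nu)}\longrightarrow(\mathbb E|Je_1|^p)^{1/p}\qquad(t\downarrow0).
$$

Fix a small $t$, and convolve both laws with a Gaussian of variance $\eta^2$. By Lemma 2 and the uniform Lipschitz bound of Theorem 1, their images under $Z^\eta$ converge in $W_p$ to $Z_\sharp\mu$ and $Z_\sharp\nu$ as $\eta\to0$. The ratio is therefore unbounded over regular problems as well. ∎

## C Auxiliary Lemmas

**Lemma 1 (Prescribed curvature).** *Let $d=1$, and let $\mu$ be a product law with finite support $\Omega$. For each $x\in\Omega$, let $M(x)$ be symmetric with $\|M(x)\|<k$. There is an allowed loss with $\psi=LI$ that has the following property. If $w$ is adapted, $w_{<i}=0$ and $\Pi(w-Mw)=ce_i$ for a constant $c$, then $w=mc\,Je_i$ on $\Omega$.*

*Proof.* Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_\varepsilon(v)=\chi(\varepsilon\log|v|)$, with $\chi_\varepsilon(0)=1$. This function equals $1$ near the origin and vanishes for $|v|\ge e^{-1/\varepsilon}$. Its first and second derivatives are $O(\varepsilon/|v|)$ and $O(\varepsilon/|v|^2)$. Define

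$$
U(z)=\frac m2|z|^2-\frac m2\sum_{x\in\Omega}\chi_\varepsilon(v_x)\,v_x^\top M(x)v_x,\qquad v_x=z-x/m.
$$

For small $\varepsilon$ the summands have disjoint supports. On the support indexed by $x$,

$$
I-m^{-1}\nabla^2U=\chi_\varepsilon(v_x)M(x)+O(\varepsilon).
$$

So (3) holds for small $\varepsilon$.

For $x\in\Omega$ we have $\nabla U(x/m)=x$. The adapted vector $x/m$ thus minimizes $U-\langle x,\cdot\rangle$ pointwise. The strong convexity argument in Proposition 1 shows that the adapted minimizer is unique. Hence $Z(x)=x/m$ and $A=m(I-M)$ on $\Omega$.

Let $u=w-mc\,Je_i$. This vector is adapted and vanishes before position $i$. By (7), $\mathbb E_j(Au)_j=0$ for $j\ge i$. Therefore $\mathbb E|u|^2\le\mathbb E\langle u,Au\rangle=0$. ∎

**Lemma 2 (Smoothing).** *Fix a problem, and let $Z^\eta$ be the optimal map for the same loss and the law $\mu*\mathcal N(0,\eta^2I)$. Then $Z^\eta\to Z$ and $DZ^\eta\to DZ$ locally uniformly as $\eta\to0$.*

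*Proof.* We show by backward induction that $\nabla U_j^\eta\to\nabla U_j$ and $\nabla^2U_j^\eta\to\nabla^2U_j$ locally uniformly. For $j=n$ the functions coincide. If the claim holds for $j$, strong convexity gives

$$
|\phi_j^\eta(a,b)-\phi_j(a,b)|\le\big|\nabla_jU_j^\eta(a,\phi_j(a,b))-b\big|\longrightarrow0
$$

locally uniformly.

Let $\eta\to0$ and $a^\eta\to a$. Write the smoothed token as $x_j+\eta\xi_j$, with $\xi_j$ an independent standard Gaussian vector. The integrands in (4), evaluated at $(a^\eta,x_j+\eta\xi_j)$, converge pointwise. By (3), they are dominated by a constant times $1+|x_j|+|\xi_j|$. Dominated convergence proves the claim for $j-1$.

The map $Z^\eta$ is built by composing the $\phi_j^\eta$, so it converges locally uniformly. Its derivative is the inverse of the block triangular matrix formed from the last block rows of $\nabla^2U_j^\eta(Z^\eta_{\le j})$, so it converges as well. ∎
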